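# A Fourth-Root Law for Piecewise Stationary Linear Contextual Bandits with a Reward Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Detection-based bandit algorithms pay both for learning each stationary segment and for watching for the next change. In Detection Augmented Learning (DAL), the second cost is $\tilde O(\sqrt{|\mathcal C|KN_TT})$, for $|\mathcal C|$ contexts, $K$ actions, $N_T$ changes and horizon $T$. We determine how far it can be lowered. Suppose that each context has one of $M$ types and a $d$-dimensional covariate, that contexts do not react to the agent, and that rewards are bounded, with means linear in the covariate for each type and action. If suboptimal actions lose at least $\Delta\le 1/(16d)$, $N_T\ge1$, and $T$ exceeds a constant multiple of $N_TKMd\Delta^{-2}\log T$, the minimax regret is
$$\tilde\Theta\big(d^{1/4}\sqrt{KN_TT}+N_TKMd/\Delta\big).$$
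The $\sqrt T$ term is thus free of the number of types, but must contain the fourth root of the dimension. The matching algorithm knows neither $N_T$ nor $\Delta$, and needs no minimum change size or spacing. We also construct policy classes with a constant gap and logarithmic stationary regret on which, for long enough horizons, every algorithm pays $\tilde\Omega(\sqrt{KN_TT\log|\Pi|})$.

## 1 Introduction

Contextual bandits model repeated decisions, such as recommendations or treatments, that are tailored to side information. In round $t$, an agent sees a context $C_t$, plays $A_t\in[K]$, and receives a reward $Y_{t,A_t}\in[-1,1]$ with mean $f_t(C_t,A_t)$, where $K,T\ge2$. Its dynamic regret is
$$R_T:=\mathbb E\sum_{t=1}^T\Delta_t(A_t),\qquad \Delta_t(a):=\max_b f_t(C_t,b)-f_t(C_t,a).$$
The functions $f_t$ are fixed in advance. The contexts may have any joint law, but do not react to the agent. Given the contexts, the vectors $(Y_{t,a})_a$ are independent across rounds. In the piecewise stationary (PS) model, $f_t\ne f_{t-1}$ at $N_T$ unknown rounds.

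In the *linear model*, $C_t=(c_t,x_t)$ consists of a type $c_t\in[M]$ and a covariate $x_t\in\mathbb R^d$, and
$$f_t(C_t,a)=\langle\theta_{t,c_t,a},x_t\rangle,\qquad \|x_t\|\le1,\quad\|\theta_{t,c,a}\|\le1.$$
The case $d=1$, $x_t=1$ is the tabular problem with $M$ contexts, and $M=1$ is the disjoint linear model of Li et al. (2010). An environment has *gap* $\Delta$ if every nonzero $\Delta_t(a)$ is at least $\Delta$. We write $T_\epsilon$ for the expected number of rounds in which some action has $0<\Delta_t(a)\le\epsilon$. Tildes hide polylogarithmic factors, and $c_0,C_0$ are positive absolute constants.

PS algorithms either *forget* old data or *restart* after a test. Discounting, tuned with $N_T$, has a gap-dependent bound whose $\sqrt T$ term is linear in the dimension (Russac et al., 2021). Prior-free restarting methods use random replays (Auer et al., 2019; Chen et al., 2019; Wei and Luo, 2021). For a policy class $\Pi$, Chen et al. obtain $\tilde O(\sqrt{KN_TT\log|\Pi|})$. Other restarting methods combine forced exploration with a change detector (Besson et al., 2022).

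Our starting point is DAL (Gerogiannis et al., 2025; 2026). For detectable and well-separated changes, its regret is that of a stationary learner restarted at the true change-points, plus $\tilde O(\sqrt{|\mathcal C|KN_TT})$. With worst-case tabular rewards the two terms have the same order, so the usual minimax bounds cannot tell whether the second is needed. With a gap, the first term is logarithmic in $T$ and the second dominates. Garivier and Moulines (2011) showed that some $\sqrt T$ term is unavoidable. To our knowledge, its dependence on the contexts has not been determined.

**Contributions.** (i) We prove an $\tilde\Omega(d^{1/4}\sqrt{KN_TT})$ lower bound on linear instances with gap $\Delta\le1/(16d)$ and long enough horizons. (ii) We match it with a prior-free algorithm. In the tabular case with a gap, this removes $|\mathcal C|$ from the $\sqrt T$ term. (iii) We show by example that general policy classes admit no such saving.

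The exponent $1/4$ reflects a known fact: a linear signal can be tested with about $\sqrt d$ samples (Ingster et al., 2010; Kong and Valiant, 2018). The closest bandit result is that of Kong et al. (2020), who obtain the rate $K\sqrt d$ for estimating the optimal value of a stationary problem with Gaussian contexts. Turning this testing rate into a regret bound requires handling an unknown pre-change model, arbitrary contexts, and any number of missed changes.

## 2 The Random-Rate Detection Framework

Our algorithm, Random-Rate Detection (RRD), has the same three parts as DAL: a learner, a detector, and forced exploration. Its purpose is to show that the lower bound is tight, and its constants are not meant for practice.

Let $L=8\lceil\log_2(2TKMd)\rceil$, $J=\lceil\log_2T\rceil$ and $\lambda=1/T$. RRD runs in epochs, each of which discards all data and numbers its rounds from 1. Epoch $k$ lasts at most $H=\lceil2T/k\rceil$ rounds and uses
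$$\alpha=d^{1/4}\sqrt{K/H},\qquad\epsilon_i=2^{-i},\qquad q_i=\frac{\alpha}{K\epsilon_i},\qquad\rho_i=\frac{\epsilon_i^2}{64L^3}.$$
Its *levels* are the integers $i\ge1$ with $\epsilon_i\ge\alpha$. Their number $h\ge0$ satisfies $2h\le L$.

Each round gets an independent uniform *color* $\chi_t\in[L]$. Level $i$ may learn on color $2i-1$ and test on color $2i$. We put $z^{\chi}_{t,a}=L\,\mathbb 1\{\chi_t=\chi\}Y_{t,a}$, which has mean $f_t(C_t,a)$.

**Bandit Algorithm.** Each round descends through the levels, starting from the active set $\mathcal A_{t,1}=[K]$. The *stream* $\Psi_{i,c,a}$ consists of the rounds of type $c$ that reach level $i$ with $a$ active. Some of these rounds are *admitted*, each with a *tier* in $\{0,\dots,J\}$.

For a given stream, let $V_j=\lambda I+\sum_s x_sx_s^\top$, summed over its earlier admitted rounds of tier at most $j$. The tier $j_{t,a}$ is the least $j<J$ with $x_t^\top V_j^{-1}x_t>\rho_i2^{-j}$, or $J$ if there is none. There are two cases at level $i$.

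- If $\sum_{a\in\mathcal A_{t,i}}2^{-j_{t,a}}\ge1$, the round *overflows* and the descent stops. It is admitted for the active actions in order of increasing tier, with ties broken by index, until their weights $2^{-j_{t,a}}$ sum to exactly 1. This is possible because the weights are powers of two.
- Otherwise, the round is admitted for all active actions.

In both cases we draw at most one action $\xi_{t,i}$, equal to an admitted $a$ with probability $2^{-j_{t,a}}$. If there is no overflow, we compute, for each active $a$ and $j=j_{t,a}$,
$$\hat f_{t,i,a}=\sum_s x_t^\top(V_j+x_tx_t^\top)^{-1}x_s\;2^{j_{s,a}}\,\mathbb 1\{\xi_{s,i}=a\}\,z^{2i-1}_{s,a},\tag{1}$$
where $s$ ranges over the rounds in $V_j$. The set $\mathcal A_{t,i+1}$ keeps the actions whose prediction is within $2\epsilon_i$ of the largest.

The levels follow Auer (2002). Formula (1) subsamples the forecaster of Vovk (2001) and Azoury and Warmuth (2001), in the spirit of online row sampling (Cohen et al., 2016).

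**Non-Stationarity Detector.** For a set $B$ of rounds and a vector $y$, define the misfit
$$E_y(B)=\min_\theta\sum_{s\in B}\big[(y_s-\langle\theta,x_s\rangle)^2+\lambda\|\theta\|^2\big].$$
A *cell* is a tuple $(i,c,a,I)$, where $I\subseteq[2^J]$ is a dyadic interval of length at least 2. After round $t$, let $B=\Psi_{i,c,a}\cap I\cap[t]$, and let $B',B''$ be its parts in the two halves of $I$. The gain from fitting the halves separately,
$$G(y):=E_y(B)-E_y(B')-E_y(B'')=y^\top\Gamma y,$$
is a quadratic form whose symmetric matrix $\Gamma$ is computed from the covariates.

Each cell has a rate $p$ and $L$ sequences of Bernoulli($p$) coins $(b^{(r)}_s)_s$. It raises an alarm if at least half of the statistics
$$Z^{(r)}=p^{-2}\sum_{s\ne s'\in B}\Gamma_{ss'}\,b^{(r)}_sb^{(r)}_{s'}\,z^{2i}_{s,a}z^{2i}_{s',a},\qquad r\in[L],\tag{2}$$
exceed $21dL^3+256\sigma$, where $\sigma=L^2\sqrt d/p$.

**Forced Exploration.** At the start of the epoch, each cell draws an independent $U\sim\mathrm{Unif}(0,1)$ and sets
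$$p=\min\{1,q_i/U\}/(3L^3).$$
This is the precision sampling idea of Andoni et al. (2011). A change that is spread over many types, actions or intervals is likely to meet a cell with a high rate.

In round $t$ and at level $i$, action $a$ owns the coins of the $J$ cells $(i,c_t,a,I)$ with $I\ni t$. Let $\pi_a$ be the probability that independent tosses of these coins give at least one success. If $\sum_a\pi_a\le1$, we draw at most one action $\zeta_{t,i}$, with probabilities $\pi_a$. We toss its coins conditionally on at least one success and set all other coins to zero. The coins of any one action are then independent, with the stated rates. If $\sum_a\pi_a>1$, nothing is drawn and all coins are zero.

**Algorithm 1: round $t$ of RRD**

1. Observe $C_t$, descend through the levels, and draw $\chi_t$, the $\xi_{t,i}$ and the $\zeta_{t,i}$.
2. If $\chi_t=2i-1$ and $\xi_{t,i}$ exists, play it.
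3. If $\chi_t=2i$, level $i$ was reached, and $\zeta_{t,i}\in\mathcal A_{t,i}$, play $\zeta_{t,i}$.
4. In all other cases, play any action in the last active set.
5. Start a new epoch if some cell raises an alarm or $t=H$.

Every nonzero term in (1) and (2) uses only observed rewards.

## 3 Theoretical Insights

All proofs are in the Appendix.

### 3.1 On Hidden Changes

Our lower bounds use rewards in $\{-1,1\}$ and i.i.d. contexts from a known law. Under the baseline $f^0$, action 1 is *safe*, with mean 0, and the other actions are *risky*, with mean $-g<0$. For a risky $a$, the function $f^{a,\phi}$ replaces the mean of $a$ by $\phi(C)$. An agent may inspect contexts for free while playing the safe action, so a hard change must survive selective sampling.

**Definition 3.1.** Let $n>0$ be real. A random function $\phi$ with finitely many possible values is *$(g,n)$-hidden* if:

1. Every possible $\phi$ satisfies $\mathbb P_C(\phi(C)\ge g)\ge1/12$.
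2. For any policy that runs for at most $T$ rounds and plays a given risky $a$ at most $n$ times, the laws of the history under $f^0$ and under $f^{a,\phi}$ are within $1/4$ in total variation. Here $\phi$ is drawn once and is not revealed.

**Proposition 3.2.** *Let $\phi$ be $(g,n)$-hidden, $n'=(K-1)n$, $N\ge1$ and $T\ge C_0N\max\{n',1/n'\}$. For every algorithm there is an environment made of $f^0$ and the functions $f^{a,\phi}$, with at most $N$ changes and all segments of length at least $T/(8N)$, on which*
$$R_T\ge g\sqrt{n'NT}/512.$$

**Proposition 3.3.** *Let $m=d-1\ge1$ and $0<\Delta\le1/(16d)$, and let $o$ be the largest odd integer at most $\sqrt m$. Let the context $v$ and the parameter $u$ be uniform on $\{\pm1\}^m$. Then $\phi_u(v)=\Delta(4\langle u,v\rangle-o)$ is $(g,n)$-hidden, with*
$$g=o\Delta,\qquad n=\frac1{1024\,\Delta^2\sqrt m\,\ln(4T)}.$$

**Proposition 3.4.** *Let $D\ge4$, and let the context $v$ and the parameter $w$ be uniform on $\mathbb F_2^D$. Then $\phi_w(v)=-\frac14+\frac12(-1)^{w\cdot v}$ is $(1/4,n)$-hidden, with $n=(D-2)/\log_2(T+1)$.*

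Proposition 3.2 extends the window argument of Garivier and Moulines (2011). Proposition 3.3 is an analogue of the adaptive lower bound of Kong et al. (2020), with bounded rewards, a gap and free contexts. Proposition 3.4 uses the linear-independence obstruction known from active testing of parities (Alon et al., 2016).

### 3.2 On Order-Optimality with Linear Rewards

**Theorem 3.5.** *Let $0<\Delta\le1/(16d)$, $N\ge1$ and $T\ge C_0NK\Delta^{-2}\log T$. For every algorithm, even one that knows $N$ and $\Delta$, there is a linear environment with gap $\Delta$ and at most $N$ changes on which*
$$R_T\ge c_0\,d^{1/4}\sqrt{KNT/\log T}.$$
*This environment uses one type, has i.i.d. contexts from a known law, and has no segment shorter than $T/(8N)$.*

This regret is caused by not knowing the change-points. If they were revealed, restarting OFUL (Abbasi-Yadkori et al., 2011) would give regret polylogarithmic in $T$ on these instances.

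**Theorem 3.6.** *In every linear environment and for every $\epsilon\in(0,1]$, RRD satisfies*
$$R_T\le\epsilon T_\epsilon+\tilde O\Big(d^{1/4}\sqrt{K(N_T+1)T}+\frac{(N_T+1)KMd}{\epsilon}\Big).$$

RRD takes only $T,K,M,d$ as input, and shifts in the context law do not count towards $N_T$. Without a gap, optimizing $\epsilon$ gives $\tilde O(\sqrt{KMd(N_T+1)T})$. With a gap, the two theorems meet.

**Corollary 3.7.** *Let $0<\Delta\le1/(16d)$, $N\ge1$ and $T\ge C_0NKMd\Delta^{-2}\log T$. The minimax regret over linear environments with gap $\Delta$ and at most $N$ changes is*
$$\tilde\Theta\big(d^{1/4}\sqrt{KNT}+NKMd/\Delta\big).$$

The first term dominates once $T/N\ge KM^2d^{3/2}/\Delta^2$. This threshold is polynomial in the parameters, so the hidden logarithms do not obscure the exponent of $d$.

### 3.3 On General Policy Classes

One might hope that a gap and fast stationary learning always make detection cheap. The next example rules this out.

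**Theorem 3.8.** *For every integer $D\ge\max\{4,\log_2K\}$, there are a context law and a finite class $\mathcal F$ of reward functions with gap $1/4$, whose set $\Pi$ of optimal policies has $D\le\log_2|\Pi|\le2D$, such that:*

1. *In stationary environments from $\mathcal F$, regret $O(K\log(|\Pi|T))$ is attainable.*
2. *If $N\ge1$ and $T\ge C_0NKD\log T$, every algorithm has $R_T\ge c_0\sqrt{KNT\log|\Pi|/\log T}$ on some environment from $\mathcal F$ with at most $N$ changes and no segment shorter than $T/(8N)$.*

The bound of Chen et al. (2019) is therefore tight, up to logarithms, even on such classes. Table 1 collects the three rates.

**Table 1.** Coefficient of $\sqrt{N_TT}$ under a gap, up to logarithms, in the ranges of Corollary 3.7 and Theorem 3.8.

| Rewards | Earlier bounds known to us | Optimal |
|---|---|---|
| Tabular, $M$ contexts | $\sqrt{KM}$ | $\sqrt K$ |
| Linear, dimension $d$ | $\sqrt{Kd}$ or larger | $\sqrt K\,d^{1/4}$ |
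| Worst-case policy class | $\sqrt{K\log\lvert\Pi\rvert}$ | $\sqrt{K\log\lvert\Pi\rvert}$ |

## 4 Summary and Outlook

Under a gap, the cost of unknown change-points depends on how the contexts are structured. A tabular context recurs and can be tested by itself, so DAL's factor $\sqrt{|\mathcal C|}$ can be removed. High-dimensional linear contexts must be pooled, which costs $d^{1/4}$. Parities show that detection can be nearly as hard as learning.

Several questions remain. RRD uses its own learner, and we do not know whether a black-box method can attain Theorem 3.6. Our linear lower bound does not cover gaps above $1/(16d)$. We also have not determined the joint dependence on $K$ and $d$ when all actions share one parameter.

## Appendix A: Theoretical Results

For $\pm1$ variables with means $\mu,\mu'$ and $|\mu'|\le1/2$, bounding the KL divergence by the $\chi^2$ divergence gives
$$\mathrm{kl}(\mu,\mu')\le\frac{(\mu-\mu')^2}{1-\mu'^2}\le2(\mu-\mu')^2.\tag{3}$$

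### A.1 Proof of Proposition 3.2

Split the horizon into $b=\lceil N/2\rceil$ blocks of length $S=\lfloor T/b\rfloor$, and append any leftover rounds to the last block. Let $W=\lceil\sqrt{n'S}\rceil$ and $r=\lfloor S/(2W)\rfloor$. For $C_0$ large enough,
$$\max\{400,48n'\}\le W\le2\sqrt{n'S},\qquad r\ge S/(4W).$$
In each block, place $r$ consecutive windows of length $W$ after the first $\lceil S/4\rceil$ rounds.

Draw the blocks independently. With probability $1/2$, a block uses $f^0$ throughout. Otherwise, draw a uniform window $w$, a uniform risky action $a$, and $\phi$. The block then uses $f^0$ before $w$, and $f^{a,\phi}$ from the start of $w$ to the end of the block. There are at most $2b-1\le N$ changes, and every segment has length at least $S/4\ge T/(8N)$.

Fix a block. Let $\mathbb P_0$ be the law of the interaction given that this block is unchanged, and $\mathbb P_{w,a}$ the law given $(w,a)$. Let $\nu$ be the expected number of risky plays in the block under $\mathbb P_0$.

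*Case $\nu\ge rn'/16$.* Under $\mathbb P_0$, the regret in the block is $g\nu\ge g\sqrt{n'S}/128$.

*Case $\nu<rn'/16$.* Let $\mathcal E_{w,a}$ be the event that window $w$ contains at most $n$ plays of $a$ and at most $n'$ risky plays. By Markov's inequality, the average of $\mathbb P_0(\mathcal E_{w,a}^c)$ over $(w,a)$ is at most
$$\frac{\nu}{r(K-1)n}+\frac{\nu}{rn'}\le\frac18.$$
The history before $w$ has the same law under $\mathbb P_0$ and $\mathbb P_{w,a}$. Given that history, run the algorithm in $w$ and stop it just before it would exceed $n$ plays of $a$. The stopped run determines $\mathcal E_{w,a}$, so Definition 3.1 gives $\mathbb P_{w,a}(\mathcal E_{w,a})\ge\mathbb P_0(\mathcal E_{w,a})-1/4$. These probabilities therefore average at least $5/8$.

By Chebyshev's inequality, with probability at least $1-48/W\ge7/8$, the window has at least $W/24$ rounds with $\phi(C_t)\ge g$. When both events hold, the safe action is played in at least $W/24-n'\ge W/48$ of these rounds, and each such play loses at least $g$. A changed block thus has expected regret at least $gW/96$.

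In either case, the block contributes at least $g\sqrt{n'S}/256$ on average over the construction. Since $b\sqrt S\ge\sqrt{NT}/2$, some environment has the claimed regret. ∎

### A.2 Proof of Proposition 3.3

Put $\gamma=4\Delta$ and $\ell=2\ln(4T)$. Then $\phi_u(v)=-g+\gamma\langle u,v\rangle$, $\gamma m\le1/4$, $g\le1/16$, and $\gamma^2n\ell\sqrt m=1/32$.

We have $\phi_u(v)\ge g$ whenever $\langle u,v\rangle\ge\sqrt m/2$. Since $\mathbb E\langle u,v\rangle^4\le3m^2$, the Paley–Zygmund inequality and symmetry give this event probability at least $3/32>1/12$.

For the second condition, we may assume that the policy is deterministic. We may also assume $n\ge1$, since otherwise $a$ is never played. Write $I_t=\mathbb 1\{A_t=a\}$.

*Selecting contexts gains only a logarithm.* Let $w_t$ be any random vector independent of $v_t$. By Hoeffding's inequality,
$$\mathbb E\big[(\langle w_t,v_t\rangle^2-\ell\|w_t\|^2)_+\mid w_t\big]\le4e^{-\ell/2}\|w_t\|^2=\|w_t\|^2/T.$$
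Since $\sum_tI_t\le n$, it follows that
$$\sum_t\mathbb E\big[I_t\langle w_t,v_t\rangle^2\big]\le(n\ell+1)\,\mathbb E\max_t\|w_t\|^2\le2n\ell\,\mathbb E\max_t\|w_t\|^2.\tag{4}$$

*The posterior mean stays small.* Let $P_0$, $P_u$ and $\bar P$ be the laws of the history $\mathcal H$ under the baseline, under $u$, and under the mixture. The expectations below are taken under the mixture. The chain rule, (3), and (4) with $w_t=u$ bound the mutual information:
$$I(u;\mathcal H)\le\mathbb E_u\mathrm{KL}(P_u\|P_0)\le4\gamma^2n\ell m.$$
Let $\bar u_t$ be the posterior mean of $u$ after $t$ rounds. Then
$$\mathbb E\max_t\|\bar u_t\|^2\overset{(a)}\le4\,\mathbb E\big\|\mathbb E[u\mid\mathcal H]\big\|^2\overset{(b)}\le8\sum_jI(u_j;\mathcal H)\overset{(c)}\le8I(u;\mathcal H)\le32\gamma^2n\ell m.$$
Step (a) is Doob's inequality, (b) is Pinsker's inequality for each coordinate, and (c) uses the independence of the coordinates.

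*Conclusion.* Under $\bar P$, given the past and $v_t$, a play of $a$ has mean $-g+\gamma\langle\bar u_{t-1},v_t\rangle$. The chain rule, (3), and (4) with $w_t=\bar u_{t-1}$ give
$$\mathrm{KL}(\bar P\|P_0)\le128(\gamma^2n\ell)^2m=1/8.$$
By Pinsker's inequality, the total variation is at most $1/4$. ∎

### A.3 Proof of Proposition 3.4

For each $w$, at least half of the contexts have $\phi_w=1/4$.

There are at most $(T+1)^n=2^{D-2}$ nonempty sets of at most $n$ rounds. The contexts of each such set sum to zero with probability $2^{-D}$. Hence, with probability at least $3/4$, the contexts of any $n$ or fewer rounds are linearly independent.

Fix such a context sequence and a deterministic policy. A reward sequence $y$ determines the set $Q$ of rounds in which $a$ is played, and $|Q|\le n$. The bits $(w\cdot v_t)_{t\in Q}$ are independent and uniform, so
$$\mathbb E_w\prod_{t\in Q}\frac{1+y_t\phi_w(v_t)}2=\prod_{t\in Q}\frac{1-y_t/4}2.$$
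The right side is the baseline likelihood of these rewards, and the other rounds have identical likelihoods under both models. The two laws therefore agree given such contexts. ∎

### A.4 Proof of Theorem 3.5

Let $d\ge2$. In Proposition 3.3, set
$$x=(1,v/\sqrt m)/\sqrt2,\qquad\theta=\sqrt2\,(-g,\gamma\sqrt m\,u).$$
Then $\langle\theta,x\rangle=\phi_u(v)$, $\|x\|=1$, and $\|\theta\|^2=2g^2+2\gamma^2m^2\le1$. The baseline is linear too. All means are integer multiples of $\Delta$, so the gap condition holds.

Since $o\ge\sqrt m/3$, we have $g^2n\ge\sqrt m/(9216\ln(4T))$. Also $n'\le K/\Delta^2$ and $1/n'\le4\ln(4T)$. Proposition 3.2 now gives the result.

For $d=1$, take $x=1$, $g=\Delta$ and $\phi\equiv\Delta$. By (3) and Pinsker's inequality, $\phi$ is $(\Delta,1/(64\Delta^2))$-hidden, and Proposition 3.2 applies again. ∎

### A.5 Proof of Theorem 3.6

We use two published results. In both, $\|x_s\|\le1$ and there are at most $T$ observations, so the log-determinant term is at most $d\ln(1+T^2)\le dL$.

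**(F1)** (Cesa-Bianchi and Lugosi, 2006, Theorem 11.8.) If $|y_s|\le Y$, the forecasts
$$\hat y_t=x_t^\top\Big(\lambda I+\sum_{s\le t}x_sx_s^\top\Big)^{-1}\sum_{s<t}x_sy_s$$
satisfy, for every $\theta$,
$$\sum_t(\hat y_t-y_t)^2\le\sum_t(\langle\theta,x_t\rangle-y_t)^2+\lambda\|\theta\|^2+Y^2dL.$$

**(F2)** (Abbasi-Yadkori et al., 2011, Theorem 1.) Let $x_s$ be predictable and $\eta_s$ conditionally $L$-sub-Gaussian. With probability at least $1-e^{-L}$, for all $t$,
$$\Big\|\sum_{s\le t}x_s\eta_s\Big\|^2_{(\lambda I+\sum_{s\le t}x_sx_s^\top)^{-1}}\le3dL^3.$$

Condition on all contexts. We write $\lesssim$ for inequality up to an absolute constant times a fixed power of $L$.

Steps 1–4 concern one epoch, conditionally on the history before it. For the analysis, continue this epoch through any alarms, until its time limit or the end of the horizon. Three facts follow from the construction.

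- Streams, tiers and admissions in round $t$ are determined by earlier rounds.
- They do not depend on the variables $U$ or on the detector's coins.
- Generate each $\xi_{t,i}$ from its own uniform seed. Given all potential rewards, all colors, and the seeds of levels $1,\dots,i-1$, the streams, tiers and admissions of level $i$ are fixed. The draws $\xi_{t,i}$ are then independent across rounds.

Within a stream, write $f_s=f_s(C_s,a)$ and $\eta_s=z_s-f_s$, where $z$ has the color in question. By Hoeffding's lemma, $\eta_s$ is conditionally $L$-sub-Gaussian. Also $|\eta_s|\le2L$.

**Step 1: prediction errors are controlled by the misfit.**

Consider a prediction (1). Its tier satisfies $j\ge1$, since tier 0 forces an overflow. Let $w_s=x_t^\top(V_j+x_tx_t^\top)^{-1}x_s$ and $\bar f_{t,i,a}=\sum_sw_sz_s$.

The minimality of $j$ and $V_j\succeq V_{j-1}$ give $x_t^\top V_j^{-1}x_t\le2\rho_i2^{-j}$. Likewise, each round $s$ in the sum with tier $j_s\ge1$ has $x_s^\top V_j^{-1}x_s\le2\rho_i2^{-j_s}$. Since $j_s\le j$, Cauchy–Schwarz yields
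$$\sum_sw_s^2\le2\rho_i2^{-j},\qquad|w_s|\,2^{j_s}\le2\rho_i\quad\text{if }j_s\ge1.$$
Admitted rounds of tier 0 are drawn with certainty. Under the conditioning in the third fact, $\hat f-\bar f$ is therefore a sum of independent centered terms, each bounded by $2\rho_iL$, with total variance at most $2\rho_iL^2$. By Bernstein's inequality, with probability at least $1-2e^{-L}$,
$$|\hat f_{t,i,a}-\bar f_{t,i,a}|\le2\sqrt{\rho_iL^3}+\tfrac43\rho_iL^2\le\epsilon_i/2.\tag{5}$$

Now fix a stream and a tier $j$, and run the forecaster of (F1) on the admitted rounds of tier at most $j$. At rounds of tier exactly $j$, its forecast for the labels $z$ is $\bar f$. By linearity, this forecast is $F_s+F'_s$, where $F$ and $F'$ are the forecasts for the labels $f$ and $\eta$. For sums up to any time $t$, (F1) gives
$$\sum(F_s-f_s)^2\le E_f(\Psi_{i,c,a}\cap[t])+dL,\qquad\sum F_s'^2\le2\sum F'_s\eta_s+4dL^3.$$
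The second inequality uses $\theta=0$.

The process $F'$ is predictable. Ville's inequality for the exponential supermartingale with parameter $1/(2L^2)$ shows that, with probability at least $1-e^{-L}$, we have $\sum F'_s\eta_s\le\frac14\sum F_s'^2+2L^3$ at all times. Hence $\sum F_s'^2\le16dL^3$.

Let $e_{s,i}=\max_{a\in\mathcal A_{s,i}}|\bar f_{s,i,a}-f_s(C_s,a)|$, with $e_{s,i}=0$ if level $i$ makes no prediction in round $s$. Summing over tiers and streams gives
$$\sum_{s\le t}e_{s,i}^2\lesssim\sum_{c,a}E_f(\Psi_{i,c,a}\cap[t])+MKd.\tag{6}$$

**Step 2: each cell's test is accurate.**

For a fixed round and level,
$$\sum_a\pi_a\le\frac1{3L^2}\sum_{a,I}\min\{1,q_i/U\}.$$
The last sum has $KJ$ independent terms in $[0,1]$. Its mean is $KJq_i(1+\ln(1/q_i))\le L^2Kq_i\le L^2$. By Chernoff's bound, $\sum_a\pi_a>1$ has probability at most $e^{-L}$. We also obtain
$$\mathbb P(\zeta_{t,i}\text{ exists})\le Kq_i=\alpha/\epsilon_i.\tag{7}$$
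Condition on values of $U$ for which $\sum_a\pi_a\le1$ always holds, and on the rewards, colors and learner's seeds. The coins of each cell are then independent.

Fix a cell and a time. Let $X_B$ have rows $x_s^\top$ for $s\in B$, and for nonempty $B$ put $Q_B=X_B(\lambda|B|I+X_B^\top X_B)^{-1}X_B^\top$. Then $\Gamma=(Q_{B'}\oplus Q_{B''})-Q_B$. Moreover $G\ge0$, since a joint fit cannot beat two separate fits. Hence
$$0\preceq\Gamma\preceq Q_{B'}\oplus Q_{B''}\preceq I,\qquad\|\Gamma\|_F^2\le\operatorname{tr}\Gamma\le2d.$$

Let $\Gamma^\circ$ be $\Gamma$ with its diagonal set to zero. A statistic $Z$ in (2) has mean $z^\top\Gamma^\circ z\in[G(z)-2dL^2,G(z)]$. Write $b_s/p=1+\omega_s$, so that $\mathbb E\omega_s=0$ and $\mathbb E\omega_s^2\le1/p$. The parts of $Z$ that are linear and quadratic in $\omega$ are uncorrelated, so
$$\operatorname{Var}Z\le\frac{4L^2\|\Gamma^\circ z\|^2}p+\frac{2L^4\|\Gamma\|_F^2}{p^2}\le8\sigma G(z)+20\sigma^2.$$
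Here we used $\|\Gamma^\circ z\|^2\le2G(z)+4dL^2$. By Chebyshev's inequality, with probability at least $31/32$,
$$\tfrac12G(z)-2dL^2-256\sigma\le Z\le\tfrac32G(z)+256\sigma.\tag{8}$$
More than half of the $L$ repetitions therefore satisfy (8), except with probability $2^L32^{-L/2}\le e^{-L}$.

Remove the conditioning and apply (F2) to each half of the cell. Except with probability $2e^{-L}$, we have $G(\eta)\le6dL^3$ at all times. Since $\sqrt G$ is a seminorm,
$$G(z)\le2G(f)+12dL^3,\qquad G(f)\le2G(z)+12dL^3.$$
These bounds have two consequences.

- *No false alarm.* If the epoch contains no change so far, then $G(f)\le E_f(B)\le\lambda|B|\le1$. So $G(z)\le14dL^3$, and no repetition satisfying (8) exceeds the threshold.
- *Silence bounds the gain.* If the cell raises no alarm, some repetition satisfies (8) and does not exceed the threshold. Then $G(z)\le46dL^3+1024\sigma$. Since $\sigma=3L^5\sqrt d\max\{1,U/q_i\}$,
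$$G(f)\le\Lambda\big(d+\sqrt d\,U/q_i\big),\qquad\Lambda:=6400L^5.\tag{9}$$

**Step 3: silence bounds the total misfit.**

Fix a time $t$ and a level $i$. For each cell of this level, put
$$\beta=\frac{q_i\,(G(f)-\Lambda d)_+}{\Lambda\sqrt d}.$$
By (9), silence requires $U\ge\beta$ in every cell. The numbers $\beta$ depend only on the streams, which are independent of the variables $U$. Given the streams, all these inequalities hold with probability $\prod(1-\beta)_+\le e^{-\sum\beta}$. Thus, outside an event of probability $e^{-L}$, silence after round $t$ implies $\sum\beta\le L$, that is,
$$\sum_{\text{cells of level }i}(G(f)-\Lambda d)_+\le\Lambda L\sqrt d/q_i.\tag{10}$$

Let $N(t)$ count the changes between consecutive rounds among the epoch's first $t$ rounds. Starting from $[2^J]$, repeatedly halve every dyadic interval that contains both rounds of such a change. At most $JN(t)$ intervals are split.

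In each stream, $E_f(\Psi_{i,c,a}\cap[t])$ equals the sum of the gains of the split intervals and the misfits of the unsplit ones. The unsplit intervals are stationary up to time $t$, so their misfits total at most $\lambda t\le1$. Summing over streams and applying (10) and (6), silence after round $t$ implies
$$\sum_{s\le t}e_{s,i}^2\lesssim\frac{\sqrt d}{q_i}+(N(t)+1)MKd.\tag{11}$$

Call the epoch *good* if none of the exceptional events in Steps 1–3 occurs. There are at most $2TLMK$ cells. A union bound over all times, levels, streams, tiers and cells shows that the epoch fails to be good with probability at most $11T^2L^2MKe^{-L}\le T^{-2}$.

**Step 4: regret within a good epoch.**

Suppose that level $i$ makes predictions in round $t$, and write $e=e_{t,i}$. By (5), every surviving action has mean within $3\epsilon_i+2e$ of the best active mean. If $e\le\epsilon_i/2$, this distance is at most $4\epsilon_i$, and the best active action survives. Otherwise, the distance is at most $8e\le16e^2/\epsilon_i$. Accumulating over levels,
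$$\Delta_t(a)\le8\epsilon_i+16\sum_{i'<i}e_{t,i'}^2/\epsilon_{i'}\qquad\text{for all }a\in\mathcal A_{t,i}.\tag{12}$$

Let $i^*$ be the least integer with $16\epsilon_{i^*}\le\epsilon$, and put $D_t=16\sum_{i<i^*,\,i\le h}e_{t,i}^2/\epsilon_i$. Let $i(t)\le h+1$ be the index of the active set from which Algorithm 1 takes $A_t$.

If $i(t)\ge i^*$, then $A_t\in\mathcal A_{t,i^*}$, so (12) gives $\Delta_t(A_t)\le\epsilon/2+D_t$. If in addition $\Delta_t(A_t)>\epsilon$, it follows that $\Delta_t(A_t)\le2D_t$. In all cases,
$$\Delta_t(A_t)\le\epsilon\,\mathbb 1\{0<\Delta_t(A_t)\le\epsilon\}+2D_t+8\epsilon_{i(t)}\mathbb 1\{i(t)<i^*\}.\tag{13}$$

*The second term.* Let the actual epoch contain $N^{(k)}$ changes. Its last round costs at most 2, and the detector was silent after the preceding round. Every $i<i^*$ has $\epsilon_i>\epsilon/16$. Hence (11) bounds the sum of $D_t$ over all rounds but the last by
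$$\sum_tD_t\lesssim\frac{K\sqrt d}\alpha+\frac{(N^{(k)}+1)MKd}\epsilon.\tag{14}$$

*The third term.* We bound its expectation over the continued epoch, whether or not it is good. Rounds with $i(t)=h+1$ contribute at most $8\alpha H$. A round with $i(t)=i\le h$ has a draw $\xi_{t,i}$ or $\zeta_{t,i}$, because an overflow always produces $\xi_{t,i}$. By (7), the expected number of draws $\zeta_{t,i}$ is at most $\alpha H/\epsilon_i$.

To count the draws $\xi_{t,i}$, fix a stream. Each admitted round of tier $j<J$ multiplies $\det V_j$ by at least $1+\rho_i2^{-j}$, while $\det V_j\le\lambda^de^{dL}$. There are thus at most $2^{j+1}dL/\rho_i$ such rounds. Tier $J$ has at most $T\le2^J$ rounds. The drawing probabilities in the stream therefore sum to at most $2dL^2/\rho_i+1\lesssim d/\epsilon_i^2$. Altogether,
$$\mathbb E\sum_t\epsilon_{i(t)}\mathbb 1\{i(t)<i^*\}\lesssim\alpha H+MKd/\epsilon.\tag{15}$$

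**Step 5: summing over epochs.**

There are at most $T$ epochs, so all are good except with probability $1/T$. That exception contributes at most 2 to $R_T$.

Suppose that all epochs are good and that there are $n$ of them. An epoch ending in an alarm contains a change, so at most $N_T$ epochs end this way. An epoch that reaches its time limit has length at least $2T/n$, so at most $n/2$ do. Hence $n\le2N_T+2$. Also $\sum_kN^{(k)}\le N_T$.

In epoch $k\le T$,
$$\alpha H=K\sqrt d/\alpha=d^{1/4}\sqrt{KH}\le d^{1/4}\sqrt{3KT/k}.$$
The first term of (13) sums to at most $\epsilon T_\epsilon$ in expectation. Summing (14) and (15) over $k\le2N_T+2$ gives the theorem. ∎

### A.6 Proof of Corollary 3.7

For the upper bound, take $\epsilon=\Delta/2$ in Theorem 3.6, so that $T_\epsilon=0$. Theorem 3.5 gives the first term of the lower bound.

The second term follows from the argument of Auer et al. (2002). Use $N$ segments of length at least $\lfloor T/N\rfloor$. Draw contexts uniformly from the $Md$ pairs consisting of a type and a standard basis vector. Independently for each segment and context, give one uniformly chosen action mean $\Delta$ and all others mean 0. The parameter norms are at most $\Delta\sqrt d\le1$.

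Fix a segment and a context, and let $n=\lfloor K/(16\Delta^2)\rfloor$. By Chebyshev's inequality, the context occurs at least $n$ times in the segment with probability at least $1/2$. Condition on such a context sequence and on the choices for all other pairs.

Let $n_a$ count the plays of $a$ in the first $n$ occurrences. Let $\mathbb E_a$ refer to the case where $a$ is the good action for this pair, and $\mathbb E_0$ to the case where none is. By (3), Pinsker's inequality and Jensen's inequality,
$$\frac1K\sum_a\mathbb E_an_a\le\frac1K\sum_a\Big(\mathbb E_0n_a+n\Delta\sqrt{\mathbb E_0n_a}\Big)\le\frac nK+n\Delta\sqrt{\frac nK}\le\frac{3n}4.$$
Each of the $NMd$ pairs therefore contributes at least $n\Delta/8\ge K/(256\Delta)$. The larger of the two lower bounds is at least half their sum. ∎

### A.7 Proof of Theorem 3.8

Take $g=1/4$, and let $\mathcal F$ consist of $f^0$ and all $f^{a,\phi_w}$ from Proposition 3.4. All means are multiples of $1/4$, and distinct functions have distinct optimal policies. Thus $|\Pi|=|\mathcal F|=1+(K-1)2^D$.

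For the first claim, play each action $n_1$ times, and then commit to the optimal policy of a least-squares fit in $\mathcal F$. A competitor differs from the true function on at most two actions, and on one of them its mean squared difference is at least $1/4$. Its excess squared loss is therefore a sum of at most $2n_1$ independent terms in $[-4,4]$, with total mean at least $n_1/4$. By Hoeffding's inequality and a union bound, $n_1=O(\log(|\mathcal F|T))$ makes the fit correct with probability at least $1-1/T$. The regret is $O(Kn_1)$.

For the second claim, apply Propositions 3.2 and 3.4 with $n'=(K-1)(D-2)/\log_2(T+1)$. The horizon condition holds because $n'\le KD$ and $1/n'\le\log_2(T+1)$. ∎
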